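# THE STEEPEST DESCENT SYSTEM WITH A SLOW CONTROL AND A NON-CONVEX OBJECTIVE. STATIONARITY OF THE CLUSTER POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi_0,\Phi_1:\mathbb R^n\to\mathbb R$ be bounded from below, with locally Lipschitz gradients. We study the bounded trajectories of

$$(SDC)\qquad \dot x(t)+\nabla\Phi_0(x(t))+\varepsilon(t)\nabla\Phi_1(x(t))=0,$$

where the control $\varepsilon$ is $C^1$ and Lipschitz, decreases to $0$ and is not integrable. Cabot determined their cluster points when $\Phi_0$ is quasi-convex, $\Phi_1$ is strictly quasi-convex and a compatibility condition holds. We prove that $\Phi_1(x(t))$ converges and that every cluster point satisfies a constrained first-order condition in each of three cases: both functions are quasi-convex; $\Phi_0$ is quasi-convex and $n\le3$; $\Phi_0$ has the Kurdyka–Łojasiewicz property. The last two cases require nothing more of $\Phi_1$. For $n\ge4$ and every such control, both conclusions fail for some convex $\Phi_0$ and some smooth $\Phi_1$. If $n\ge4$, $1/\varepsilon$ is Lipschitz and $\phi$ is an increasing function which is flat at $0$, the growth condition $\Phi_0-\min\Phi_0\ge\phi(d(\cdot,\operatorname{argmin}\Phi_0))$ on a convex $\Phi_0$ excludes this failure if and only if $\int_0^1\ln(1/\phi)<+\infty$.

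**Mathematics Subject Classification.** 34D05, 37N40, 90C26.

**Keywords and phrases.** Steepest descent, slow control, penalization, Kurdyka–Łojasiewicz inequality, Morse–Sard theorem.

## INTRODUCTION

Consider two smooth functions $\Phi_0,\Phi_1$ on a real Hilbert space $H$, and let $S$ be the set of critical points of $\Phi_0$. In order to minimize $\Phi_1$ over $S$ without computing projections, Cabot [8] introduced the "Steepest Descent and Control" system

$$(SDC)\qquad \dot x(t)+\nabla\Phi_0(x(t))+\varepsilon(t)\nabla\Phi_1(x(t))=0,\qquad t\ge0,$$

in which $\varepsilon$ decreases to $0$ and $\int_0^{+\infty}\varepsilon=+\infty$. His main result [8, Th. 2.1] gives $d(x(t),\operatorname{argmin}_S\Phi_1)\to0$, together with the convergence of the values, for every bounded trajectory. It assumes that

- $H=\mathbb R^n$ and $\Phi_0$ is quasi-convex;
- $\Phi_1$ is strictly quasi-convex and $\emptyset\ne\operatorname{argmin}_S\Phi_1\subset\operatorname{argmin}\Phi_0$.

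Most later work concerns convex data. Attouch and Czarnecki [3] obtain weak convergence in Hilbert spaces under a summability condition which links $\varepsilon$ to the growth of $\Phi_0$. For $\Phi_0=\frac12d(\cdot,S)^2$, it reads $\varepsilon\in L^2$. Boţ, Chenchene, Csetnek and Hulett [6] prove rates under conditions of this kind and review the discrete versions.

Less is known without convexity. The convergence theorems for perturbed analytic gradient systems, such as that of Huang and Takáč [12], need a rapidly decaying perturbation, which a slow control does not provide. The closest result we know is due to Swenson, Murray, Poor and Kar [17]. They reach the critical points of a non-convex, possibly non-smooth objective when the penalty is a quadratic form, under a Sard-type hypothesis. Other authors change the method. Samadi, Burbano and Yousefian [15] compute inexact projections onto $S$. Cao, Jiang, Yazdandoost Hamedani and Mokhtari [9] choose the weight by feedback and estimate the best iterate.

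We keep the $(SDC)$ system with an arbitrary slow control, and ask which of Cabot's assumptions are needed. The natural conclusion is now that $\Phi_1(x(t))$ converges and that all cluster points of a bounded trajectory are stationary for the constrained problem. Under Cabot's assumptions this gives back his theorem. We obtain the following answers.

- If $n\le3$, the second assumption above can be deleted. In every dimension, it can be replaced by mere quasi-convexity of $\Phi_1$.
- If $\Phi_0$ has the Kurdyka–Łojasiewicz property on $\mathbb R^n$, neither function needs any convexity. No such property is asked of $\Phi_1$ or of $\Phi_0+\varepsilon\Phi_1$.
- If $n\ge4$, the second assumption cannot simply be deleted, whatever the slow control, even for convex $\Phi_0$.
- For convex $\Phi_0$, a logarithmic integral condition on its growth restores asymptotic stationarity, even in Hilbert spaces. Among flat growth functions this condition is also necessary, when $n\ge4$ and $1/\varepsilon$ is Lipschitz.

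Section 1 fixes the hypotheses and the notion of stationary point. The positive results are stated in Section 2 and their optimality in Section 3. The longer proofs are gathered in Section 4.

## 1. GENERAL RESULTS

### 1.1. Hypotheses and change of time

We work throughout under the hypotheses $(\mathcal H)$ of [8]:

- $\Phi_0,\Phi_1:H\to\mathbb R$ are of class $C^1$ and bounded from below, and their gradients are Lipschitz continuous on bounded sets;
- $\varepsilon:\mathbb R_+\to\mathbb R_+$ is of class $C^1$, Lipschitz continuous, non-increasing, and tends to $0$.

The control is *slow* if $\int_0^{+\infty}\varepsilon=+\infty$. It is then positive. We set $S=\{\nabla\Phi_0=0\}$. For a closed convex set $L$, $P_L$ is the projection and $N_L$ the normal cone.

By [8, Sect. 1.1], the trajectories exist on $\mathbb R_+$, and $\Phi_0(x(t))+\varepsilon(t)(\Phi_1(x(t))-\inf\Phi_1)$ is non-increasing. Along a bounded trajectory, $\nabla\Phi_0(x(t))\to0$ and

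$$c:=\lim_{t\to+\infty}\Phi_0(x(t))$$

exists. All trajectories are bounded if $\Phi_0$ is coercive.

For a slow control we use the change of time of [8]: $s=\int_0^t\varepsilon$, $y(s)=x(t)$, $\beta(s)=1/\varepsilon(t)$. Then $\beta$ is $C^1$, non-decreasing and unbounded, and

$$\dot y(s)+\beta(s)\nabla\Phi_0(y(s))+\nabla\Phi_1(y(s))=0,\qquad s\ge0.\tag{1.1}$$

A quasi-convex $C^1$ function $F$ satisfies $\langle\nabla F(x),w-x\rangle\le0$ whenever $F(w)\le F(x)$. Following [8], we call it *strictly quasi-convex* if this inequality is strict whenever $F(w)<F(x)$.

Suppose that $\Phi_0$ is quasi-convex and that $\Phi_0(w)\le\Phi_0(y(s))$ for $s\in[a,b]$. On this interval,

$$\frac{d}{ds}\,\frac12|y-w|^2\le-\langle\nabla\Phi_1(y),y-w\rangle,\tag{1.2}$$

and therefore

$$|y(b)-w|\le|y(a)-w|+J(a,b),\qquad J(a,b):=\int_a^b|\nabla\Phi_1(y(s))|\,ds.\tag{1.3}$$

We also need a remark which is classical for quasi-convex flows (see Goudou and Munier [11]). If $\Phi_1$ is quasi-convex and $\Phi_1\le\Phi_1(x)$ on the closed ball $B(w,\rho)$, then

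$$\langle\nabla\Phi_1(x),x-w\rangle\ge\rho\,|\nabla\Phi_1(x)|.\tag{1.4}$$

### 1.2. Stationary points

Let $H=\mathbb R^n$. A point $\bar x\in S$ is *stationary* if there exist $x_k\to\bar x$ and $\lambda_k\ge0$ such that

$$\nabla\Phi_1(x_k)+\lambda_k\nabla\Phi_0(x_k)\to0.$$

We denote by $\Sigma$ the set of these points. This is the approximate Karush–Kuhn–Tucker condition (see [1]) for minimizing $\Phi_1$ under the constraint $\Phi_0\le\Phi_0(\bar x)$. For instance, if $\Phi_0=|F|^2$, $F(\bar x)=0$ and $DF(\bar x)$ is onto, it yields the Lagrange multiplier rule on $\{F=0\}$.

For quasi-convex $\Phi_0$, stationarity is an ordinary normal cone condition. Define the closed convex set

$$L(\bar x)=\begin{cases}[\Phi_0\le\Phi_0(\bar x)]&\text{if $\bar x$ is a local minimizer of }\Phi_0,\\[2pt] \overline{[\Phi_0<\Phi_0(\bar x)]}&\text{otherwise.}\end{cases}$$

It contains $\bar x$ and $\operatorname{argmin}\Phi_0$.

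**Proposition 1.1.** *Assume that $H=\mathbb R^n$ and that $\Phi_0$ is quasi-convex. A point $\bar x\in S$ belongs to $\Sigma$ if and only if $-\nabla\Phi_1(\bar x)\in N_{L(\bar x)}(\bar x)$. In particular, if $\Phi_0$ is convex,*

$$\Sigma=\{\bar x\in S:\ -\nabla\Phi_1(\bar x)\in N_S(\bar x)\}.$$

*Proof.* Let $\bar x\in\Sigma$. For each $w$ in a dense subset of $L(\bar x)$, we have $\Phi_0(w)\le\Phi_0(x_k)$ for large $k$. Hence $\langle\lambda_k\nabla\Phi_0(x_k),w-x_k\rangle\le0$, and the normal cone condition follows in the limit.

Conversely, let $\mathcal G$ be the closure of $\{(x,\lambda\nabla\Phi_0(x)):x\in\mathbb R^n,\ \lambda\ge0\}$. Set $q=\bar x-\nabla\Phi_1(\bar x)$, so that $P_{L(\bar x)}q=\bar x$. We must show that $(\bar x,q-\bar x)\in\mathcal G$.

Let $K'=[\Phi_0\le c']$ be non-empty, and let $p_\lambda$ minimize $\lambda(\Phi_0-c')_+^2+|\cdot-q|^2$. The optimality condition gives $(p_\lambda,q-p_\lambda)\in\mathcal G$, and $p_\lambda\to P_{K'}q$ as $\lambda\to+\infty$. Thus $(P_{K'}q,q-P_{K'}q)\in\mathcal G$. If $\bar x$ is a local minimizer of $\Phi_0$, take $c'=\Phi_0(\bar x)$. Otherwise let $c'\uparrow\Phi_0(\bar x)$, in which case $P_{K'}q\to P_{L(\bar x)}q$. $\square$

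## 2. ASYMPTOTIC STATIONARITY WHEN $\varepsilon$ IS A SLOW CONTROL

### 2.1. Convergence of the distance function $t\mapsto d(x(t),\Sigma)$

We say that $\Phi_0$ has the *Kurdyka–Łojasiewicz property* if, for every $\bar x$, there is a positive, continuous and integrable function $\kappa$ on some interval $]0,r_0]$ such that

$$\kappa(|\Phi_0(x)-\Phi_0(\bar x)|)\,|\nabla\Phi_0(x)|\ge1$$

for all $x$ near $\bar x$ with $\Phi_0(x)\ne\Phi_0(\bar x)$. Real analytic functions on $\mathbb R^n$ have this property, and so do $C^1$ functions definable in an o-minimal structure [13].

**Theorem 2.1.** *Assume $(\mathcal H)$, with $H=\mathbb R^n$ and a slow control. Suppose that one of the following conditions holds:*

- (a) *$\Phi_0$ and $\Phi_1$ are quasi-convex;*
- (b) *$\Phi_0$ is quasi-convex and $n\le3$;*
- (c) *$\Phi_0$ has the Kurdyka–Łojasiewicz property.*

*Then, for every bounded trajectory $x(\cdot)$ of $(SDC)$,*

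- (i) $\lim_{t\to+\infty}d(x(t),\Sigma)=0$;
- (ii) $\lim_{t\to+\infty}\Phi_1(x(t))$ *exists.*

*Proof.* Cases (a) and (b) rest on a study of the levels that $\Phi_1(x(t))$ crosses upwards infinitely often. Case (c) follows from Proposition 2.3 below. The details are in Section 4.1. $\square$

The next corollary describes what happens when Cabot's compatibility condition is dropped. Its last assertion is [8, Th. 2.1].

**Corollary 2.2.** *Assume $(\mathcal H)$, with $H=\mathbb R^n$ and a slow control. Let $\Phi_0$ be quasi-convex, $\Phi_1$ strictly quasi-convex and $x(\cdot)$ bounded. For $L$ equal to one of the two sets $[\Phi_0\le c]$ and $\overline{[\Phi_0<c]}$,*

$$d(x(t),\operatorname{argmin}_L\Phi_1)\to0\qquad\text{and}\qquad\Phi_1(x(t))\to\min\nolimits_L\Phi_1.$$

*If moreover $\emptyset\ne\operatorname{argmin}_S\Phi_1\subset\operatorname{argmin}\Phi_0$, then $d(x(t),\operatorname{argmin}_S\Phi_1)\to0$, $c=\min\Phi_0$ and $\Phi_1(x(t))\to\min_S\Phi_1$.*

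*Proof.* By Theorem 2.1, Proposition 1.1 and strict quasi-convexity, every cluster point $\bar x$ minimizes $\Phi_1$ over $L(\bar x)$, which is one of the two sets. All cluster points lie in $[\Phi_0\le c]$ and give $\Phi_1$ the same value. So if one of them minimizes $\Phi_1$ over this set, they all do. Otherwise they all minimize it over the second set.

Under the additional assumption, $L(\bar x)\supset\operatorname{argmin}\Phi_0\supset\operatorname{argmin}_S\Phi_1$, so $\Phi_1(\bar x)\le\min_S\Phi_1$. Since $\bar x\in S$, we get $\bar x\in\operatorname{argmin}_S\Phi_1$. $\square$

### 2.2. The case of a Hilbert space

The energy $\Phi_1+\beta(\Phi_0-c)$ of (1.1) can increase because $\beta$ does. The next proof truncates the weight $\beta$ by means of $\kappa$, which makes the total increase finite.

**Proposition 2.3.** *Assume $(\mathcal H)$, with $H$ a Hilbert space and a slow control, and let $x(\cdot)$ be bounded. Suppose that there is a positive, continuous and integrable function $\kappa$ on $]0,r_0]$ such that*

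$$\kappa(|\Phi_0(x(t))-c|)\,|\nabla\Phi_0(x(t))|\ge1\tag{2.1}$$

*for all large $t$ with $\Phi_0(x(t))\ne c$. Then $\Phi_1(x(t))$ converges and $\int_0^{+\infty}\min(|\dot y|,|\dot y|^2)\,ds<+\infty$. In particular, there are times $\hat s\in[s,s+1]$ such that*

$$\dot y(\hat s)\to0\quad\text{and}\quad y(\hat s)-y(s)\to0\qquad(s\to+\infty).\tag{2.2}$$

*Proof.* After adding $r^{-1/2}$ to $\kappa(r)$, we may assume that $\kappa(r)\to+\infty=:\kappa(0)$ as $r\to0$. Let $M=1+\sup_s|\nabla\Phi_1(y(s))|$. For large $s$, set

$$V(s)=\Phi_1(y(s))-\int_{\Phi_0(y(s))-c}^{r_0}\min\{\beta(s),M\kappa(|r|)\}\,dr.$$

This function is bounded and locally Lipschitz. Write

$$v_0=\beta\nabla\Phi_0(y),\quad v_1=\nabla\Phi_1(y),\quad v=v_0+v_1=-\dot y,\quad \theta=\min\{1,M\kappa(|\Phi_0(y)-c|)/\beta\}.$$

The integrand is continuous in $r$, and the growth of $\beta$ can only lower $V$. Hence, almost everywhere,

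$$\dot V\le-\langle v_1+\theta v_0,v\rangle=-\theta|v|^2-(1-\theta)\langle v_1,v\rangle.$$

If $\theta=1$, the right-hand side is $-|v|^2$. If $\theta<1$, then (2.1) gives $\theta|v_0|\ge M$, so $\theta|v|\ge M-\theta|v_1|$. The right-hand side is then at most $-(M-|v_1|)|v|\le-|v|$. In both cases,

$$\dot V\le-\min(|\dot y|,|\dot y|^2).$$

This proves the integral estimate and the convergence of $V$. By dominated convergence, the integral term of $V$ tends to $M\int_0^{r_0}\kappa$, so $\Phi_1(y(s))$ converges. Finally, the estimate and the Cauchy–Schwarz inequality give $\int_s^{s+1}|\dot y|\to0$, which implies (2.2). $\square$

We call *growth function* a continuous, strictly increasing map $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$. For convex $\Phi_0$ with $S\ne\emptyset$, consider the condition

$(G_\phi)$ for every bounded set $B$ there is $d_0>0$ such that $\Phi_0(x)-\min\Phi_0\ge\phi(d(x,S))$ for all $x\in B$ with $d(x,S)\le d_0$.

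Bolte, Daniilidis, Ley and Mazet [5] observed that such growth implies a Kurdyka–Łojasiewicz inequality when $\phi^{-1}(r)/r$ is integrable at $0$. By Fubini's theorem, this integrability is equivalent to

$$\int_0^1\ln\frac1{\phi(\xi)}\,d\xi<+\infty.\tag{2.3}$$

**Theorem 2.4.** *Assume $(\mathcal H)$, with $H$ a Hilbert space and a slow control. Let $\Phi_0$ be convex, with $S\neq\emptyset$, and suppose that $(G_\phi)$ and (2.3) hold. Let $x(\cdot)$ be a bounded trajectory.*

- (i) *$\Phi_1(x(t))$ converges and $|x(t)-P_S(x(t)-\nabla\Phi_1(x(t)))|\to0$.*
- (ii) *If $\Phi_1$ is strictly quasi-convex, then $\Phi_1(x(t))\to\min_S\Phi_1$ and every weak cluster point of $x(\cdot)$ belongs to $\operatorname{argmin}_S\Phi_1$.*

*Proof.* (i) We may assume $\min\Phi_0=0$. Convexity gives $\Phi_0(x)\le|\nabla\Phi_0(x)|\,d(x,S)$, so $c=0$. The function $\Phi_0$ is non-decreasing along the segment from $P_Sx$ to $x$, so $(G_\phi)$ gives $d(x(t),S)\to0$. Thus (2.1) holds with $\kappa(r)=\phi^{-1}(r)/r$, and $\Phi_1(x(t))$ has a limit $\ell$.

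At the time $\hat s$ of (2.2), set $v_0=\beta\nabla\Phi_0(y)$ and $w=P_S(y+v_0)$. Then $v_0+\nabla\Phi_1(y)\to0$, so $v_0$ is bounded. Since $\langle v_0,y-w\rangle\ge0$,

$$|y-w|^2+|v_0|^2\le|y+v_0-w|^2\le(|v_0|+d(y,S))^2.$$

Hence $y-w\to0$, so the residual in (i) tends to $0$ along $y(\hat s)$. It is Lipschitz on bounded sets, so it also tends to $0$ along $y(s)$.

(ii) Suppose that $\Phi_1(w)<\ell$ for some $w\in S$. By (1.2) and (1.4), $J(0,+\infty)<+\infty$. Applying (1.3) to the point $P_Sy(a)$, we get

$$|y(b)-y(a)|\le2d(y(a),S)+J(a,+\infty)\qquad(b\ge a).$$

So $y$ converges strongly to some $\bar x$, with $\nabla\Phi_1(\bar x)=0$ and $\Phi_1(\bar x)=\ell>\Phi_1(w)$. This contradicts strict quasi-convexity. Therefore $\ell\le\inf_S\Phi_1$, and the weak lower semicontinuity of $\Phi_0$ and $\Phi_1$ completes the proof. $\square$

Unlike the summability condition of [3], the assumptions of Theorem 2.4 do not link $\varepsilon$ to $\Phi_0$. On the other hand, (ii) gives weak convergence of the whole trajectory only when the minimizer is unique.

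## 3. OPTIMALITY OF THE ASSUMPTIONS

### 3.1. Non-stationary cluster points in dimension $n\ge4$

A growth function is *flat* if $\phi(\xi)=o(\xi^m)$ as $\xi\to0$, for every $m$.

**Theorem 3.1.** *Let $n\ge4$. Let $\varepsilon$ be any slow control satisfying $(\mathcal H)$, and let $\Phi_1:\mathbb R^n\to\mathbb R$ satisfy $(\mathcal H)$ and equal $-|x|^2$ for $|x|\le2$.*

- (i) *There exist a convex coercive function $\Phi_0$ satisfying $(\mathcal H)$ and a bounded trajectory of $(SDC)$ with a cluster point $\bar x$ such that $-\nabla\Phi_1(\bar x)\notin N_S(\bar x)$. Along this trajectory, $\Phi_1(x(t))$ has no limit.*
- (ii) *Assume moreover that $1/\varepsilon$ is Lipschitz continuous, and let $\phi$ be a flat growth function for which (2.3) fails. Then $\Phi_0$ can be chosen to satisfy $(G_\phi)$.*

*Proof.* The set $S$ is close to a ball. Its boundary carries an arc of stationary points along which $\Phi_1$ increases, as in Whitney's example [18]. The shrinking sublevel sets of $\Phi_0$ push the trajectory up this arc. It then comes down through non-stationary points, and the cycle repeats. The construction is carried out in Section 4.2. $\square$

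Combining this with Theorem 2.4 (i), we obtain an exact criterion.

**Corollary 3.2.** *Let $n\ge4$, let $\varepsilon$ be a slow control satisfying $(\mathcal H)$ with $1/\varepsilon$ Lipschitz continuous, and let $\phi$ be a flat growth function. The following are equivalent:*

- *for all $\Phi_0,\Phi_1$ satisfying $(\mathcal H)$ on $\mathbb R^n$, with $\Phi_0$ convex and satisfying $(G_\phi)$, the cluster points of all bounded trajectories are stationary;*
- *condition (2.3) holds.*

For example, take $\varepsilon(t)=(1+t)^{-p}$ with $0<p\le1$, and $\phi(\xi)=\exp(-\xi^{-\alpha})$ with $\alpha>0$. Stationarity is then guaranteed exactly when $\alpha<1$.

### 3.2. Cases of stationarity: Conclusion

Let $\Phi_0$ be convex on $\mathbb R^n$ and let the control be slow. The cluster points of a bounded trajectory satisfy $-\nabla\Phi_1(\bar x)\in N_S(\bar x)$ in each of these situations:

- $n\le3$;
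- $\Phi_1$ is quasi-convex;
- $\Phi_0$ satisfies $(G_\phi)$ with (2.3), as does $\frac12d(\cdot,S)^2$ for any closed convex set $S$.

By Theorem 3.1, some such restriction is needed. The cluster set is connected, so in these situations the trajectory converges as soon as $\Sigma$ is totally disconnected. We do not address the convergence of the trajectory when $\Sigma$ contains a continuum.

## 4. PROOF OF THE MAIN RESULTS

### 4.1. Proof of Theorem 2.1

Let $\omega$ be the set of cluster points of $y$. It is compact and contained in $S\cap[\Phi_0=c]$. To obtain (i), it suffices to show that $\omega\subset\Sigma$.

**Case (c).** Cover $\omega$ by finitely many neighbourhoods given by the Kurdyka–Łojasiewicz property, and add the corresponding functions $\kappa$. This gives (2.1). Proposition 2.3 then yields (ii), while (2.2) and (1.1) yield $\omega\subset\Sigma$.

From now on $\Phi_0$ is quasi-convex. Set

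$$K=[\Phi_0\le c],\qquad U=[\Phi_0<c],\qquad K^-=\overline U.$$

For $p\in\omega$, we have $L(p)=K^-$ if $p\in K^-$, and $L(p)=K$ otherwise. We shall pass to the limit in translates of $y$ and examine critical values, a strategy familiar from stochastic approximation (Benaïm [4]). The term $\beta\nabla\Phi_0(y)$ need not be bounded, so compactness requires an argument.

**Claim 4.1.** For every $\delta>0$, we have $|y(b)-y(a)|\le J(a,b)+\delta$ whenever $b\ge a$ and $a$ is large enough.

*Proof.* Cover the compact set $K^-\cap\overline{y(\mathbb R_+)}$ by finitely many balls of radius $\delta/4$ centred in $U$. For large $s$, $\Phi_0(y(s))$ exceeds the values of $\Phi_0$ at the centres, and $d(y(s),K)\le\delta/4$.

Let $m$ be the first time in $[a,b]$ at which $y\in K^-$, with $m=b$ if there is none. On $[a,m[$ we have $\Phi_0(y)\ge c$. So (1.3) with $w=P_Ky(a)$ gives $|y(m)-y(a)|\le J(a,m)+\delta/2$. If $m<b$, apply (1.3) to a centre within $\delta/4$ of $y(m)$. This gives $|y(b)-y(m)|\le J(m,b)+\delta/2$. $\square$

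Since $\nabla\Phi_1(y)$ is bounded, $y$ is uniformly continuous. By Ascoli's theorem, every sequence $s_k\to+\infty$ has a subsequence along which $y(s_k+\cdot)$ converges locally uniformly to a map $z:\mathbb R\to\omega$. We call $z$ a *limit path*. It is Lipschitz by Claim 4.1.

**Claim 4.2.** Every limit path satisfies $\frac d{ds}\Phi_1(z)\le-|\dot z|^2$ almost everywhere. If $z$ equals a constant $p$ on a non-trivial interval, then $p\in\Sigma$. Consequently, if $\Phi_1(y(s))$ converges, then $\omega\subset\Sigma$.

*Proof.* Fix $s$ and let $p=z(s)$. For all small $\tau>0$ and all $w\in L(p)$,

$$\frac12|z(s+\tau)-w|^2-\frac12|p-w|^2\le-\int_s^{s+\tau}\langle\nabla\Phi_1(z),z-w\rangle.\tag{4.1}$$

Indeed, if $p\in K^-$, inequality (1.2) holds at all large times for each $w\in U$, and we conclude by density. If $p\notin K^-$, then $\Phi_0\ge c$ near $z([s,s+\tau])$ for small $\tau$. So (1.2) holds for every $w\in K$ on the corresponding pieces of $y$.

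If $z$ is differentiable at $s$, take $w=p$, divide by $\tau^2/2$ and let $\tau\to0$. We get $|\dot z(s)|^2\le-\langle\nabla\Phi_1(p),\dot z(s)\rangle$. If $z$ is constant near $s$, (4.1) gives $-\nabla\Phi_1(p)\in N_{L(p)}(p)$, and Proposition 1.1 applies.

Finally, if $\Phi_1(y(s))$ converges, then $\Phi_1$ is constant on $\omega$, so every limit path is constant. Each point of $\omega$ lies on a limit path. $\square$

**Claim 4.3.** Let $\alpha_0<\alpha$ and let $a_k\to+\infty$ satisfy $\Phi_1(y(a_k))\le\alpha_0$. Suppose that $b_k$ is the first time after $a_k$ at which $\Phi_1(y)=\alpha$. Then every cluster point $p$ of $(y(b_k))$ belongs to $\Sigma$ and to the boundary of $L(p)$.

*Proof.* By uniform continuity, $b_k-a_k\ge\tau$ for some $\tau>0$. Take a limit path $z$ of $y(b_k+\cdot)$ with $z(0)=p$. Then $\Phi_1(z)\le\alpha=\Phi_1(z(0))$ on $[-\tau,0]$. By Claim 4.2, $z$ is constant there and $p\in\Sigma$.

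Suppose that $p$ is interior to $L(p)$. The interior of $K^-$ is $U$, and $p\notin U$. Hence $p\in\operatorname{int}K\setminus K^-$, so $\Phi_0$ is constant near $p$. For infinitely many $k$, $\Phi_1(y)$ is then non-increasing near $b_k$. This contradicts the definition of $b_k$. $\square$

By Claim 4.2, only (ii) remains to be proved. Suppose that

$$\ell_-:=\liminf\Phi_1(y(s))<\ell_+:=\limsup\Phi_1(y(s)).$$

**Case (a).** Let $m=\inf_{K^-}\Phi_1$, with $m=+\infty$ if $K^-=\emptyset$. Choose $\ell_-<\alpha_0<\alpha<\ell_+$ with $m\notin[\alpha_0,\alpha]$. There are intervals $[a_k,b_k]$, with $a_k\to+\infty$, on which $\Phi_1(y)$ goes from $\alpha_0$ to $\alpha$ and stays in $[\alpha_0,\alpha]$.

If $m<\alpha_0$, pick $w\in U$ with $\Phi_1(w)<\alpha_0$. If $m>\alpha$, pick $w\in\omega$ with $\Phi_1(w)<\alpha_0$, and note that $[\Phi_1\le\alpha]$ does not meet $K^-$. In both cases:

- $\Phi_0(w)\le\Phi_0(y)$ on $[a_k,b_k]$ for large $k$;
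- $w\in L(p)$ for every $p\in\omega$ with $\Phi_1(p)\le\alpha$.

Inequality (1.4) holds on $[\Phi_1\ge\alpha_0]$ with a fixed $\rho>0$. With (1.2), it gives $J(a_k,b_k)\le C$ for a constant $C$ independent of $k$.

Fix an integer $N$, and let $\alpha_j=\alpha_0+j(\alpha-\alpha_0)/N$ for $1\le j\le N$. Consider the point where $y$ first reaches the level $\alpha_j$ after $a_k$. Along a subsequence, these points converge to limits $p_j$. By Claim 4.3, $\langle\nabla\Phi_1(p_j),p_j-w\rangle\le0$, so (1.4) gives $\nabla\Phi_1(p_j)=0$. The Lipschitz continuity of $\nabla\Phi_1$ and Claim 4.1 now yield

$$\frac{\alpha-\alpha_0}N\le C'|p_{j+1}-p_j|^2,\qquad\sum_{j=1}^{N-1}|p_{j+1}-p_j|\le C,$$

with $C$ and $C'$ independent of $N$. These inequalities are incompatible for large $N$.

**Case (b).** By Claim 4.3, every number in $]\ell_-,\ell_+[$ belongs to $\Phi_1(T_K)\cup\Phi_1(T_{K^-})$, where

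$$T_L=\{p\in\operatorname{bd}L:\ -\nabla\Phi_1(p)\in N_L(p)\}.$$

The next claim gives the contradiction.

**Claim 4.4.** If $n\le3$ and $L\subset\mathbb R^n$ is closed and convex, then $\Phi_1(T_L)$ has Lebesgue measure zero.

*Proof.* We use two known results about functions on an open disc of $\mathbb R^2$.

- The non-differentiability points of a convex function are covered by countably many Lipschitz curves (Zajíček [19]).
- If $F$ is Lipschitz and $\nabla F$ is locally of bounded variation, then the values of $F$ at the points where it is differentiable with zero derivative form a null set (Pavlica and Zajíček [14], extending a theorem of Landis; see also [7]).

Let $\Gamma$ map an open subset of $\mathbb R$ or $\mathbb R^2$ into $L$. Suppose that $\Gamma$ is differentiable at $v$ and that $p=\Gamma(v)\in T_L$. Then $\langle\nabla\Phi_1(p),\Gamma(\cdot)\rangle$ is minimal at $v$, so $D(\Phi_1\circ\Gamma)(v)=0$. For a Lipschitz function of one variable, the set where the derivative vanishes or does not exist has a null image. Hence the part of $T_L$ lying on a Lipschitz curve in $L$ has a null image under $\Phi_1$.

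If $n\le2$, countably many such curves cover $\operatorname{bd}L$. If $n=3$, $\operatorname{bd}L$ is covered by countably many such curves and countably many graphs $\Gamma(v)=(v,G(v))$ contained in $L$. Here $G$ is convex and Lipschitz on a disc, in suitable orthonormal coordinates. This includes the case of a planar $L$, where $G$ is constant.

The non-differentiability points of $G$ only contribute further curves. The function $\Phi_1\circ\Gamma$ is Lipschitz, and its gradient $\nabla_v\Phi_1(\Gamma)+\partial_3\Phi_1(\Gamma)\nabla G$ is locally of bounded variation. The second result above therefore takes care of the remaining points. $\square$

### 4.2. Proof of Theorem 3.1

We work in $\mathbb R^4$ until the last paragraph. The function $\Phi_0$ is built from nested convex bodies, a device also used for counterexamples in [5].

Fix numbers $\delta_i\ge0$, $i\ge1$, with $\sum\delta_i=+\infty$. Any choice will do for (i). Constants will never depend on the indices $i,j,k$ or on the sequence $(\delta_i)$.

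**Step 1. A loop with a critical half.** Let $e_1=(1,0,0)$.

**Claim 4.5.** There exist a compactly supported $f:\mathbb R^3\to\mathbb R$ with Lipschitz gradient, and a $2$-periodic, $\frac12$-Hölder map $\gamma:\mathbb R\to\mathbb R^3$, such that:

- $\gamma(\tau)=\tau e_1$ on $[0,1]$, and $\nabla f=0$ on $\gamma([1,2])$;
- within distance $1$ of the segment $[0,e_1]$, $\nabla f(u)=\zeta'(u_1)e_1$, where $\zeta'\le0$, $\zeta'=0$ outside $[\frac13,\frac23]$ and $\zeta'(\frac12)<0$.

*Proof.* By Assouad's construction of generalized Koch curves [2], there is a map $\gamma_0:[0,1]\to\mathbb R^3$ such that

$$C^{-1}|\tau-\tau'|\le|\gamma_0(\tau)-\gamma_0(\tau')|^2\le C|\tau-\tau'|.$$

Restrict it to a subarc whose endpoints realize the diameter, reparametrize affinely and apply a similarity. We may thus assume that $\gamma_0(0)=(1,3,0)$, $\gamma_0(1)=(0,3,0)$, and that the image $\Gamma_0$ has diameter $1$. It then lies in $\{0\le u_1\le1,\ u_2\ge2\}$.

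Take a smooth $\zeta$ as in the statement, decreasing from $1$ to $0$. Let $F$ be the union of the closed $1$-neighbourhood of $[0,e_1]$ and of the two broken lines

$$e_1\to(2,3,0)\to(1,3,0),\qquad(0,3,0)\to(-1,3,0)\to0.$$

Define $(f,v)=(\zeta(u_1),\zeta'(u_1)e_1)$ on $F$, and $(f,v)=(\tau,0)$ at $\gamma_0(\tau)$. These definitions agree at the endpoints of $\Gamma_0$. For $a,b\in F\cup\Gamma_0$,

$$|f(b)-f(a)-\langle v(a),b-a\rangle|\le C|b-a|^2,\qquad|v(b)-v(a)|\le C|b-a|.$$

This is clear if both points lie in $F$, or both in $\Gamma_0$. If $a\in\Gamma_0$ and $b\in F$ are close, then $b$ lies on the segment parallel to $e_1$ attached to an endpoint $p$ of $\Gamma_0$. It carries the same data as $p$, and $|a-b|\ge|a-p|$, so the inequalities hold again.

By Whitney's extension theorem [16, Ch. VI], these inequalities ensure that $f$ extends to $\mathbb R^3$ with a Lipschitz gradient equal to $v$ on $F\cup\Gamma_0$. Multiply the extension by a cut-off function. On $[1,2]$, let $\gamma$ run through the first broken line, $\gamma_0$ and the second broken line. $\square$

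We remain free to multiply $f$ by a small positive constant.

**Step 2. Approximating arcs.** Let $\tau_0=0$, and define $\tau_i$ as follows.

- If $\delta_i<2^{-i}$, set $\tau_i=\tau_{i-1}$.
- If $\delta_i\ge2^{-i}$ and $\tau_{i-1}$ is an even integer, set $\tau_i=\tau_{i-1}+1$. We then call $i$ a *descent*.
- Otherwise, set $\tau_i=\min(\tau_{i-1}+\delta_i,\lfloor\tau_{i-1}\rfloor+1)$.

The sequence $(\tau_i)$ tends to $+\infty$ and skips no integer, so there are infinitely many descents. If $i$ is not a descent, $\nabla f$ vanishes on $\gamma([\tau_{i-1},\tau_i])$.

Let $z_i$ be a point of $2^{-i}\mathbb Z^3$ nearest to $\gamma(\tau_i)$. We join $z_{i-1}$ to $z_i$ by an arc $\Gamma_i$, possibly reduced to a point. For a descent, $\Gamma_i=[0,e_1]$. Otherwise, divide $[\tau_{i-1},\tau_i]$ into at most $1+4^i\delta_i$ intervals of length at most $4^{-i}$. Round the images of the interior division points to $2^{-i}\mathbb Z^3$, and use $z_{i-1},z_i$ at the ends. Join consecutive points by shortest lattice paths and erase the loops. Finally, replace each corner by a quarter circle of radius $2^{-i}/10$. By the Hölder continuity of $\gamma$, this arc lies within $C2^{-i}$ of $[\nabla f=0]$. In all cases,

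$$\operatorname{length}(\Gamma_i)\le C2^{-i}(1+4^i\delta_i).\tag{4.2}$$

We recall some facts from Federer [10, Th. 4.8 and 4.18]. A closed set $A$ has *reach* at least $\rho$ if every $u$ with $d(u,A)<\rho$ has a unique nearest point $\pi u$ in $A$. This holds if and only if, for all $a,b\in A$, the distance from $b-a$ to the tangent cone of $A$ at $a$ is at most $|b-a|^2/(2\rho)$. In that case, on $[d(\cdot,A)\le\rho/2]$, the map $\pi$ is $2$-Lipschitz, the gradient of $d(\cdot,A)^2$ is $2(u-\pi u)$, and

$$\langle u-\pi u,b-\pi u\rangle\le d(u,A)\,\frac{|b-\pi u|^2}{2\rho}\qquad(b\in A).\tag{4.3}$$

The arc $\Gamma_i$ is $C^1$, with curvature at most $10\cdot2^i$. Two of its points at distance at most $2^{-i}/2$ come from the same lattice edge or from consecutive ones. The length between them is therefore at most an absolute constant times their distance. By the above criterion, every closed subarc of $\Gamma_i$ has reach at least $\rho_02^{-i}$, for an absolute constant $\rho_0\in\,]0,1]$.

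**Step 3. Shrinking troughs.** Let $0<\theta<\rho_0/10$, to be fixed in Claim 4.6. For each $i$, start from $\Gamma_i$ and repeatedly remove an initial piece of length $\theta2^{-i}/8$, the last one possibly shorter, until only $\{z_i\}$ remains. We call the resulting finite list of compact sets *pass $i$*. By (4.2), it has at most $C(1+4^i\delta_i)$ terms, with $C$ depending on $\theta$.

Concatenate the passes into a sequence $A_1,A_2,\dots$, and add $A_0=A_1$ to pass $1$. Set $d_k=d(\cdot,A_k)$, and $h_k=\theta2^{-i}$ when $k$ belongs to pass $i$. Then

$$h_k/2\le h_{k+1}\le h_k,\qquad d_{k+1}\le d_k+h_k/8.\tag{4.4}$$

Call $j$ and $k$ *neighbours* if they belong to the same pass or if $|j-k|=1$. One of the sets $A_j,A_k$ then contains the other.

Fix a smooth non-decreasing function $\chi$ with $\chi(\xi)=\xi^2$ on $[0,1]$ and $\chi=2$ on $[2,+\infty[$. Define

$$q_k=h_k^2\,\big(\chi(d_k/h_k)-4\big).$$

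We have $-4h_k^2\le q_k\le-2h_k^2$ and $|\nabla q_k|\le Ch_k$, and the gradients $\nabla q_k$ are uniformly Lipschitz. The sequence $(q_k)$ is non-decreasing, and

$$q_k-q_j\ge h_j^2\quad\text{if $j$ belongs to an earlier pass than }k.\tag{4.5}$$

**Claim 4.6.** We can choose $\theta$, and then the multiplicative constant in $f$, so that the following holds. Let $h=h_k$, $h/16\le d_k(u)\le h$ and $\nu=\nabla d_k(u)$. Then

1. $\langle\nabla q_j(u),\nu\rangle\ge-h/4000$ for every neighbour $j$ of $k$;
2. $\langle\nabla q_j(u),\nu\rangle\ge h/600$ if $j\le k$ and $q_k(u)-q_j(u)<h^2/400$;
3. $\langle\nabla f(u),\nu\rangle\ge-h/4000$.

*Proof.* Let $j$ be a neighbour of $k$. We may assume $d_j(u)\le2h_j\le4h$, since otherwise $\nabla q_j(u)=0$. Denote by $\pi_j$ the projection onto $A_j$. Then $\nabla q_j(u)=\lambda(u-\pi_ju)$, with $0\le\lambda\le\sup_{\xi>0}\chi'(\xi)/\xi$, and $\lambda=2$ if $d_j(u)\le h_j$.

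Let $m=\min(d_j(u),d_k(u))$. The larger of the two sets has reach at least $\rho_0h/(2\theta)$, and $|\pi_ju-\pi_ku|\le5h$. Applying (4.3) to this set, we get

$$\langle u-\pi_ju,u-\pi_ku\rangle\ge m^2-25\theta h^2/\rho_0.$$

For $\theta$ small enough, it follows that $\langle\nabla q_j(u),\nu\rangle\ge\lambda m^2/h-h/4000$. This proves 1.

Under the assumptions of 2, (4.5) shows that $j$ and $k$ belong to the same pass. Then $m=d_j(u)$, $\lambda=2$, and $m^2>d_k(u)^2-h^2/400>h^2/1024$. The lower bound is at least $h/512-h/4000\ge h/600$.

For 3, suppose first that $k$ belongs to a descent. Then $A_k=[ae_1,e_1]$ for some $a\in[0,1]$. We have $\nu_1\le0$ unless $u_1>1$, so $\zeta'(u_1)\nu_1\ge0$. In any other pass, $u$ lies within $Ch/\theta$ of $[\nabla f=0]$. It then suffices to make the Lipschitz constant of $\nabla f$ small. $\square$

**Step 4. Definition of $\Phi_0$.** For $x\in\mathbb R^4$, let $u(x)=(x_1,x_2,x_3)/(|x|-x_4)$ be the stereographic projection of $x/|x|$. With $\sigma=(1+|u|^2)/2$, homogeneity and conformality give

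$$Du(x)\,x=0,\qquad Du(x)Du(x)^T=\sigma^2|x|^{-2}I.\tag{4.6}$$

For $k\ge1$ and $0<\eta\le1/32$, set

$$g_k=\eta(f+q_{k-1}+q_k),\qquad Q_k(x)=|x|^2e^{g_k(u(x))}.$$

Each $g_k$ is constant outside a fixed ball, so $Q_k$ extends to all of $\mathbb R^4$. The function $Q_k-|x|^2$ is positively $2$-homogeneous, and its gradient is $C\eta$-Lipschitz. Fix $\eta$ so small that, for all $k$,

$$Q_k\text{ is convex},\qquad|g_k|\le1/10,\qquad\sigma|\nabla g_k|\le1.$$

The sequence $(Q_k)$ increases to $Q_\infty=|x|^2e^{\eta f(u(x))}$, and

$$0\le\eta f-g_k\le8\eta h_{k-1}^2\le32\eta h_k^2.\tag{4.7}$$

Let $T\ge8$, to be fixed in Claim 4.7. Put $s_1=1$, and let $s_{k+1}$ be the least $s\ge s_k+T$ such that $\beta(s-1)\ge T\beta(s_k)$. Define

$$b_k=\frac{\eta h_k^2}{400},\qquad a_k=\frac2{b_k\,\beta(s_k-1)},\qquad\Phi_0=\sum_{k\ge1}a_k\,(Q_k-1)_+^2.$$

Since $a_{k+1}\le4a_k/T$, the weights are summable. Hence $\Phi_0$ is convex and coercive, it satisfies $(\mathcal H)$, and $S=[Q_\infty\le1]$.

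**Step 5. The trajectory.** Along a solution of (1.1), write $r=\ln|y|^2$, $u=u(y)$ and

$$G_k=\ln Q_k(y)=r+g_k(u),\qquad\mu_k=2\beta a_k(Q_k(y)-1)_+e^{g_k(u)},\qquad\Lambda=\sum_k\mu_k.$$

As long as $|y|<2$, (4.6) gives

$$\dot r=4(1-\Lambda),\qquad\dot u=-\sigma^2\sum_j\mu_j\nabla g_j(u),\qquad\dot G_k\le4-3\Lambda.\tag{4.8}$$

Start from $u(0)=0$ and $r(0)=-41/10$. When $r\le-1/10$, we have $\Lambda=0$. Thus $u(1)=0$, and $r\ge-1/10$ for $s\ge1$.

If $s\ge s_k-1$ and $G_k\ge b_k$, then $\mu_k\ge2$, so $\dot G_k\le-2$. For $k=1$, this shows that $G_1\le b_1$ at all times. Hence $r\le1/5$, and $y$ never leaves the ball $|y|<2$. Also $G_k\le3/10$ for every $k$, and the same differential inequality gives

$$G_k(s)\le b_k\qquad\text{for }s\ge s_k.\tag{4.9}$$

Finally, the first equation in (4.8) and the bounds on $r$ yield

$$\int_s^{s'}\Lambda\ge(s'-s-1)_+\qquad(1\le s\le s').\tag{4.10}$$

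**Claim 4.7.** If $T$ is large enough, then for every $k\ge1$ we have $d_k(u)\le h_k$ on $[s_k,s_{k+1}]$, and $d_k(u(s_{k+1}))\le h_k/8$.

*Proof.* Let $h=h_k$ and $D(s)=d_k(u(s))$. Consider a time $s\in[s_k,s_{k+1}]$ at which $h/16\le D\le h$, and set $\nu=\nabla d_k(u)$. We first check that

$$\langle\nabla g_j(u),\nu\rangle\ge\eta h/1000\qquad\text{if }j\le k+1\text{ and }\mu_j>0.\tag{4.11}$$

If $j=k$ or $j=k+1$, then $g_j/\eta$ is the sum of $f$, $q_k$ and one of $q_{k\pm1}$, and Claim 4.6 applies.

If $j<k$ and $\mu_j>0$, then $G_j>0$, so (4.9) gives $g_k-g_j<b_k$ at $u$. Both $q_k-q_j$ and $q_{k-1}-q_{j-1}$ are then smaller than $h^2/400$. By (4.5), the indices $j-1,\dots,k$ belong to the same pass. Claim 4.6 applies again, with assertion 2 for $q_j$ and assertion 1 for $q_{j-1}$. This proves (4.11).

Now let $j\ge k+2$. Assertion 3 and the bound on the gradients of the functions $q_j$ give $\langle\nabla g_j,\nu\rangle\ge-Ch$. By (4.7) and (4.9), $G_j\le Cb_k$. Moreover $b_k\le4^{j-k}b_j$ and $\beta(s_j-1)\ge T^{j-k-1}\beta(s_{k+1})$. Therefore

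$$\sum_{j\ge k+2}\mu_j\le C\sum_{j\ge k+2}4^{j-k}T^{k+1-j}\le C/T.$$

The factor $\sigma$ is bounded above and below near the sets $A_k$. We conclude that

$$\dot D\le-h\,(c_1\Lambda-C_1/T),$$

with $c_1,C_1>0$ independent of $T$.

Fix $T$ such that $C_1/T\le\min(c_1/2,1/16)$ and $c_1(T-1)\ge2$. Let $[s,s']\subset[s_k,s_{k+1}]$ be an interval on which $h/16\le D\le h$. By (4.10),

$$D(s')-D(s)\le\frac h{16}-\frac{c_1h}2\,(s'-s-1)_+.\tag{4.12}$$

Assume that $D(s_k)\le h/2$. By (4.12), $D$ stays below $9h/16$ on $[s_k,s_{k+1}]$. This interval has length at least $T$, so (4.12) also forces $D$ to take a value at most $h/16$. From then on, $D\le h/8$. By (4.4), $d_{k+1}(u(s_{k+1}))\le h/4\le h_{k+1}/2$. Since $d_1(u(s_1))=0$, the claim follows by induction. $\square$

Let $i\ge2$ be a descent. The previous pass ends with $\{0\}$. Pass $i$ consists of subsets of $[0,e_1]$ and ends with $\{e_1\}$. By Claim 4.7, $u$ travels from near $0$ to near $e_1$ while staying within $2^{-i}$ of this segment. So it comes within $2^{-i}$ of $e_1/2$.

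There are infinitely many descents, so $y$ has a cluster point $\bar x\ne0$ with $u(\bar x)=e_1/2$. As $\nabla f(e_1/2)\ne0$, the vector $\nabla Q_\infty(\bar x)$ is not parallel to $\bar x$. Since $Q_\infty(0)<1$, we have $N_S(\bar x)\subset\mathbb R_+\nabla Q_\infty(\bar x)$. Hence

$$-\nabla\Phi_1(\bar x)=2\bar x\notin N_S(\bar x).$$

By the last assertion of Claim 4.2, $\Phi_1(x(t))$ has no limit. This proves (i) for $n=4$.

**Step 6. Growth of $\Phi_0$.** Assume that $1/\varepsilon$ is Lipschitz. Since $\frac d{ds}\ln\beta=\frac d{dt}(1/\varepsilon)$, the function $\ln\beta$ is Lipschitz. For each $k$, either $s_{k+1}=s_k+T$ or $\beta(s_{k+1}-1)=T\beta(s_k)$. Hence $\ln\beta(s_k)\le Ck$ and $a_k\ge e^{-Ck}$.

Let $i\ge1$ and let $x$ satisfy $4^{-i}\le d<4^{1-i}$, where $d=d(x,S)$. Set $w=\ln Q_\infty(x)>0$. We have $|x|\le3$ and $e^{-w/2}x\in S$, so $w\ge d/2$. Let $k$ be the first index of pass $i+1$. By (4.7), $\ln Q_k(x)\ge d/4$, and so $\Phi_0(x)\ge a_kd^2/16$. Using the bound on the number of terms in each pass, we obtain

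$$\ln\frac1{\Phi_0(x)}\le C_2\Big(i+\sum_{j\le i}4^j\delta_j\Big),\tag{4.13}$$

where $C_2$ does not depend on $(\delta_j)$.

We now choose this sequence. Put $m_0=m_1=0$, $m_i=\ln(1/\phi(4^{2-i}))$ for $i\ge2$, and

$$\delta_i=\frac{4^{-i}(m_i-m_{i-1})}{2C_2}\ge0.$$

The failure of (2.3) gives $\sum4^{-i}m_i=+\infty$. Summation by parts then gives $\sum\delta_i=+\infty$, as required.

The right-hand side of (4.13) equals $C_2i+m_i/2$. Since $\phi$ is flat, $m_i/i\to+\infty$, so this is at most $m_i$ for large $i$. Consequently,

$$\Phi_0(x)\ge\phi(4\,d(x,S))\qquad\text{when $d(x,S)$ is small.}\tag{4.14}$$

This proves (ii) for $n=4$.

For $n>4$, use the function $\Phi_0(x)+|x'|^2$ on $\mathbb R^4\times\mathbb R^{n-4}$, and the same trajectory with $x'=0$. The cluster point $(\bar x,0)$ is still non-stationary. If $(x,x')$ is at a small distance $d$ from $S\times\{0\}$, then $d(x,S)\ge d/2$ or $|x'|\ge d/2$. In the setting of (ii), condition $(G_\phi)$ follows from (4.14) in the first case and from the flatness of $\phi$ in the second. $\square$

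## REFERENCES

[1] R. Andreani, G. Haeser and J.M. Martínez, On sequential optimality conditions for smooth constrained optimization. *Optimization* **60** (2011) 627-641.

[2] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* **111** (1983) 429-448.

[3] H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects. *J. Differ. Equ.* **248** (2010) 1315-1344.

[4] M. Benaïm, Dynamics of stochastic approximation algorithms, in *Séminaire de Probabilités XXXIII*. *Lect. Notes Math.* **1709** (1999) 1-68.

[5] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* **362** (2010) 3319-3363.

[6] R.I. Boţ, E. Chenchene, E.R. Csetnek and D.A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389 (2025).

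[7] J. Bourgain, M.V. Korobkov and J. Kristensen, On the Morse–Sard property and level sets of Sobolev and BV functions. *Rev. Mat. Iberoam.* **29** (2013) 1-23.

[8] A. Cabot, The steepest descent dynamical system with control. Applications to constrained minimization. *ESAIM: COCV* **10** (2004) 243-258.

[9] J. Cao, R. Jiang, E. Yazdandoost Hamedani and A. Mokhtari, On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155 (2025).

[10] H. Federer, Curvature measures. *Trans. Amer. Math. Soc.* **93** (1959) 418-491.

[11] X. Goudou and J. Munier, The gradient and heavy ball with friction dynamical systems: the quasiconvex case. *Math. Program.* **116** (2009) 173-191.

[12] S.-Z. Huang and P. Takáč, Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Anal.* **46** (2001) 675-698.

[13] K. Kurdyka, On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* **48** (1998) 769-783.

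[14] D. Pavlica and L. Zajíček, Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. *Indiana Univ. Math. J.* **55** (2006) 1195-1207.

[15] S. Samadi, D. Burbano and F. Yousefian, On iteratively regularized first-order methods for simple bilevel optimization. arXiv:2504.08079 (2025).

[16] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press (1970).

[17] B. Swenson, R. Murray, H.V. Poor and S. Kar, Distributed gradient flow: nonsmoothness, nonconvexity, and saddle point evasion. arXiv:2008.05387 (2020).

[18] H. Whitney, A function not constant on a connected set of critical points. *Duke Math. J.* **1** (1935) 514-517.

[19] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* **29** (1979) 340-348.
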